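# A SHORT PROOF OF TWO EXTENSION THEOREMS FOR QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Bernardi and Veselý proved that a uniformly continuous quasiconvex function, defined on a subspace or on a nontrivial uniformly convex subset of a real normed space, extends to a uniformly continuous quasiconvex function on the whole space. In the subspace case the modulus of continuity can be kept. We obtain both theorems from one explicit formula. The proof is short and uses no external result except the Hahn–Banach theorem.

*2010 Mathematics Subject Classification.* Primary 26B25; Secondary 46A55, 52A05.

*Key words and phrases.* Quasiconvex function, extension, slice, uniformly convex set.

## 1. Introduction

A real function on a convex set is called *quasiconvex* when each of its sub-level sets is convex. Whether such a function can be extended with some regularity depends on the shape of its domain.

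Let $X$ be a real normed space. De Bernardi and Veselý [3] showed that a uniformly continuous quasiconvex function $f$ on $A\subset X$ has an extension of the same kind to $X$ in two cases:

- $A$ is a subspace, and then the modulus of continuity can be kept [3, Theorem 3.4];
- $A$ is a nontrivial uniformly convex set, and then the range can be kept within $\overline{f(A)}$ [3, Theorem 5.5].

In the second case the modulus cannot be kept in general, even for Lipschitz functions on a disc (see [4], and [5, Theorem 5.3] for other convex bodies).

The proofs in [3], the only ones known to us, extend every sub-level set of $f$ and rebuild a function from the resulting family. Each case has its own construction. The second requires a study of supporting cones and relative boundaries, including a planar argument with boundary arcs. It also requires the equivalence of two definitions of uniform convexity, and results from [1] on the boundedness of $A$ and on the regularity of its modulus of convexity.

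We replace all of this by the formula

$$
F(x)=\sup_{\varphi,\;b}\ \inf\big\{f(a):\ a\in A,\ \varphi(a)\ge\min\{\varphi(x),\varphi(b)\}\big\},
$$

where $b$ runs over $A$ and $\varphi$ over a suitable set of norm-one functionals. For fixed $\varphi$ and $b$, the infimum is taken over a slice of $A$ that moves with $x$. It is monotone in $\varphi(x)$, so $F$ is quasiconvex. The point $b$ stops the slice before it becomes empty. Thus $F$ is uniformly continuous as soon as the slices move uniformly continuously.

Section 2 makes this precise in Proposition 2.2. The subspace theorem follows at once in Section 3. Section 4 contains the only geometric lemma. In Section 5 we deduce the theorem for uniformly convex sets and recover the quantitative estimates of [3].

Several ingredients have a history. Describing a quasiconvex function by its infima over half-spaces is classical in quasiconvex duality [2, 6, 7, 8], and truncated affine minorants belong to the theory of lower subdifferentiable functions [9]. Lemma 4.2 is an elementary relative of results of Balashov and Repovš [1] on uniform continuity of intersections of moving sets. Its proof borrows from [3, Propositions 4.3 and 5.4] the ideas of passing to nearby boundary points and of using a ball about the midpoint of a short segment. What we add is the use of truncated slices as an extension formula, together with the resulting common proof.

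## 2. Preliminaries

### 2.1. Notation

Throughout, $Y\ne\{0\}$ is a subspace of $X$, not necessarily closed, and $A\subset Y$ is a nonempty convex set. A reader interested only in uniformly convex subsets of $X$ may take $Y=X$. The open ball $U(y;r)$ and the boundary $\partial A$ are always taken in $Y$. We write $d$ for distance and $[f\le\alpha]$ for a sub-level set. Put

$$
\Phi:=\{\varphi\in X^*:\ \|\varphi\|=\|\varphi|_Y\|=1\}.
$$

By the definition of the norm of a functional,

$$
\text{if }\varphi\in\Phi\text{ and }0<\delta<r,\text{ then }\varphi(v)\ge\delta\text{ for some }v\in U(0;r). \tag{1}
$$

We use the Hahn–Banach theorem in the following form. If $C\subset Y$ is convex and disjoint from $U(x;r)$, where $x\in Y$ and $r>0$, then some $\varphi\in\Phi$ satisfies $\varphi<\varphi(x)$ on $C$. (Separate the two sets in $Y$, normalize the functional, and extend it to $X$ with the same norm.)

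### 2.2. Moduli of continuity

For a real function $f$ on a subset of $X$, let

$$
\omega_f(\varepsilon):=\sup\{|f(x)-f(y)|:\ \|x-y\|\le\varepsilon\}\in[0,\infty].
$$

So $f$ is uniformly continuous exactly when $\omega_f(\varepsilon)\to0$ as $\varepsilon\to0^+$. By a *modulus of continuity* of $f$ we mean a continuous nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega_f\le\omega$. This includes the invertible moduli of [3].

### 2.3. Quasiconvex functions and slices

For $x\in X$, $\varphi\in\Phi$ and $b\in A$, consider the slice

$$
S(x,\varphi,b):=\big\{a\in A:\ \varphi(a)\ge\min\{\varphi(x),\varphi(b)\}\big\}.
$$

It always contains $b$. Given $f\colon A\to\mathbb R$, define $F\colon X\to[-\infty,\infty]$ by

$$
F(x):=\sup_{\varphi\in\Phi,\ b\in A}\ \inf f\big(S(x,\varphi,b)\big). \tag{2}
$$

**Definition 2.1.** A pair $(\varepsilon,\delta)$ of positive numbers is *admissible* for $A$ if for all $\varphi\in\Phi$ and $a,b\in A$ there is $a'\in A$ such that

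$$
\|a'-a\|\le\varepsilon\qquad\text{and}\qquad\varphi(a')\ge\min\{\varphi(a)+\delta,\ \varphi(b)\}. \tag{3}
$$

In words, a step of length at most $\varepsilon$ within $A$ can raise $\varphi$ by $\delta$, or else reach the level of $b$.

**Proposition 2.2.** *Let $f\colon A\to\mathbb R$ be continuous and quasiconvex, and let $F$ be given by (2).*

*(a) The sub-level sets of $F$ are convex, and $F=f$ on $A$.*

*(b) If $(\varepsilon,\delta)$ is admissible for $A$ and $\omega_f(\varepsilon)<\infty$, then $F$ is real-valued, $F(X)\subset\overline{f(A)}$, and $\omega_F(\delta)\le\omega_f(\varepsilon)$.*

*Proof.* (a) For fixed $\varphi$ and $b$, the infimum in (2) is a nondecreasing function of $\varphi(x)$, so its sub-level sets are convex. Each set $[F\le\alpha]$ is an intersection of such sets.

Let $x\in A$. Then $x\in S(x,\varphi,b)$ for all $\varphi$ and $b$, whence $F(x)\le f(x)$. If $\alpha<f(x)$, the convex set $[f\le\alpha]$ misses a ball about $x$, by continuity. Choose $\varphi\in\Phi$ with $\varphi<\varphi(x)$ on this set. Then $f>\alpha$ on $S(x,\varphi,x)$, and so $F(x)\ge\alpha$. Thus $F(x)=f(x)$.

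(b) Let $x,y\in X$ with $\|x-y\|\le\delta$. Given $a\in S(x,\varphi,b)$, take $a'$ as in (3). Then

$$
\varphi(a')\ge\min\{\varphi(x)+\delta,\ \varphi(b)\}\ge\min\{\varphi(y),\varphi(b)\}.
$$

Hence $a'\in S(y,\varphi,b)$, while $f(a')\le f(a)+\omega_f(\varepsilon)$. Taking the infimum over $a$ and the supremum over $\varphi,b$, we get

$$
F(y)\le F(x)+\omega_f(\varepsilon),
$$

and the same holds with $x$ and $y$ interchanged. Every point of $X$ is reached from $A$ in finitely many steps of length at most $\delta$. So $F$ is finite everywhere, and $\omega_F(\delta)\le\omega_f(\varepsilon)$.

Finally, the slices are nonempty, so $\inf f(A)\le F\le\sup f(A)$. Since $f(A)$ is an interval, $F(X)\subset\overline{f(A)}$. □

## 3. Extension from a subspace

**Theorem 3.1** ([3, Theorem 3.4]). *Let $Y$ be a subspace of a normed space $X$, and let $f\colon Y\to\mathbb R$ be a quasiconvex function with a modulus of continuity $\omega$. Then $f$ has a quasiconvex extension to $X$ with the same modulus $\omega$. In particular, an $L$-Lipschitz $f$ has an $L$-Lipschitz quasiconvex extension.*

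*Proof.* The case $Y=\{0\}$ is trivial. Otherwise take $A=Y$ and let $0<\delta<\varepsilon$. The pair $(\varepsilon,\delta)$ is admissible: put $a'=a+v$, with $v$ given by (1) for $r=\varepsilon$. By Proposition 2.2, $F$ is a real-valued quasiconvex extension of $f$ with $\omega_F(\delta)\le\omega(\varepsilon)$. Now let $\varepsilon\to\delta^+$. □

## 4. Uniformly convex sets

We use the definition from [3], which involves boundary points only.

**Definition 4.1.** A convex set $A\subset Y$ is *nontrivial* if $\emptyset\ne A\ne Y$. It is *uniformly convex* (in $Y$) if for every $\varepsilon\in(0,\operatorname{diam}A)$ there is $\eta>0$ such that $d\big(\frac{x+y}2,\partial A\big)\ge\eta$ for all $x,y\in\partial A$ with $\|x-y\|\ge\varepsilon$.

Since balls are connected,

$$
\text{a ball in }Y\text{ that meets }A\text{ but not }\partial A\text{ is contained in }A. \tag{4}
$$

**Lemma 4.2.** *Let $A$ be a nontrivial uniformly convex set in $Y$. For every $\varepsilon>0$ there is $\delta>0$ such that $(\varepsilon,\delta)$ is admissible for $A$.*

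*Proof.* If $\varepsilon\ge\operatorname{diam}A$, any $\delta$ works, with $a'=b$. Otherwise let $\eta$ correspond to $\varepsilon/4$ in Definition 4.1, and put

$$
r:=\min\{\varepsilon/8,\ \eta/2\},\qquad\delta:=r/2.
$$

Let $\varphi\in\Phi$ and $a,b\in A$. We may assume that $\varphi(b)>\varphi(a)$ (else take $a'=a$) and that $\|b-a\|>\varepsilon$ (else take $a'=b$). Let $c\in[a,b]$ satisfy $\|c-a\|=\varepsilon/2$.

We claim that $U(m;r)\subset A$ for one of the three points $m=a,\ c,\ \frac{a+c}2$. If this fails for $a$ and for $c$, then (4) provides $x,y\in\partial A$ with $\|x-a\|<r$ and $\|y-c\|<r$. We have $\|x-y\|>\varepsilon/2-2r\ge\varepsilon/4$, so the point $\frac{x+y}2\in\overline A$ is at distance at least $2r$ from $\partial A$. By (4) again,

$$
U\big(\tfrac{a+c}2;r\big)\subset U\big(\tfrac{x+y}2;2r\big)\subset A,
$$

which proves the claim.

Put $a':=m+v\in A$, with $v$ as in (1). Then $\|a'-a\|<\varepsilon/2+r<\varepsilon$. Since $m\in[a,b]$, we also have $\varphi(a')\ge\varphi(m)+\delta\ge\varphi(a)+\delta$. □

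## 5. Extension from uniformly convex sets

### 5.1. The extension theorem

For $Y=X$ the next statement is [3, Theorem 5.5]. For general $Y$ it contains [3, Corollary 5.9].

**Theorem 5.1.** *Let $Y$ be a subspace of a normed space $X$, and let $A$ be a nontrivial uniformly convex set in $Y$. Every uniformly continuous quasiconvex function $f\colon A\to\mathbb R$ has a uniformly continuous quasiconvex extension $F\colon X\to\mathbb R$ with $F(X)\subset\overline{f(A)}$.*

*Proof.* Define $F$ by (2). Given $\tau>0$, choose $\varepsilon>0$ with $\omega_f(\varepsilon)\le\tau$, and then $\delta$ as in Lemma 4.2. By Proposition 2.2, $F$ is a real-valued quasiconvex extension of $f$ with $F(X)\subset\overline{f(A)}$ and $\omega_F(\delta)\le\tau$. □

### 5.2. Complementary results

Both theorems are now proved. We next check that the estimates in [3, Theorem 5.7 and the proof of Theorem 5.5] also hold for our extension. They are stated in terms of the modulus

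$$
\widetilde\delta_A(\varepsilon):=\inf\big\{d\big(\tfrac{x+y}2,\partial A\big):\ x,y\in\overline A,\ \|x-y\|\ge\varepsilon\big\},\qquad 0<\varepsilon<\operatorname{diam}A.
$$

**Corollary 5.2.** *Let $A$ and $f$ be as in Theorem 5.1, and let $F$ be given by (2).*

*(a) If $0<\varepsilon<\operatorname{diam}A$ and $0<\delta<\widetilde\delta_A(\varepsilon)$, then $\omega_F(\delta)\le\omega_f(\varepsilon)$.*

*(b) Let $k,p,L>0$ and $s\in(0,1]$. Suppose that $\widetilde\delta_A(\varepsilon)\ge k\varepsilon^p$ on $(0,\operatorname{diam}A)$ and that $\omega_f(t)\le Lt^s$ for all $t>0$. Then $\omega_F(t)\le L(t/k)^{s/p}$ for all $t>0$.*

*Proof.* (a) It suffices to show that $(\varepsilon,\delta)$ is admissible. Put $r:=\widetilde\delta_A(\varepsilon)$. By (4), $U(m;r)\subset A$ whenever $m$ is the midpoint of a segment of length $\varepsilon$ in $A$.

This forces $r\le\varepsilon/2$. Otherwise every such segment would stay in $A$ after translation by any vector of $U(0;r-\varepsilon/2)$, and repeated translations would give $A=Y$.

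As in Lemma 4.2, we may assume that $\varphi(b)>\varphi(a)$ and $\|b-a\|>\varepsilon$. Take $m\in[a,b]$ with $\|m-a\|=\varepsilon/2$, so that $U(m;r)\subset A$. Then $a':=m+v$, with $v$ as in (1), satisfies (3).

(b) Let $\varepsilon>(t/k)^{1/p}$. The pair $(\varepsilon,t)$ is admissible, by the proof of (a) if $\varepsilon<\operatorname{diam}A$, and with $a'=b$ otherwise. Hence $\omega_F(t)\le L\varepsilon^s$. Let $\varepsilon$ decrease to $(t/k)^{1/p}$. □

**Remark 5.3.** For Theorem 3.1 alone, even the Hahn–Banach theorem can be avoided, by writing the union of balls in [3, Definition 3.2] as a formula for functions. With $B_Y$ the closed unit ball of $Y$, put

$$
G(x):=\inf_{y\in Y}g(x,y),\qquad g(x,y):=\sup f\big(y+\|x-y\|B_Y\big).
$$

For $x\in Y$ we have $g(x,y)\ge f(x)=g(x,x)$, so $G=f$ on $Y$. Each $g(\cdot,y)$ is finite and has modulus $\omega$, hence so does $G$. If $(x,y)$ is a convex combination of two pairs, the ball defining $g(x,y)$ lies in the same convex combination of their balls. So $g$ is quasiconvex on $X\times Y$, and therefore $G$ is quasiconvex on $X$.
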